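# Synchronizability of dynamical systems coupled via multiple signed directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical systems are coupled via $r$ directed networks, the $k$-th acting through a given matrix $D_k$. We determine when the networks can be chosen so that the systems synchronize. The number of systems is free, the edge weights may have either sign, and the networks need not commute. For linear systems with arbitrary $D_k$, in continuous or discrete time, we give a necessary and sufficient condition: the only obstacles are unstable fixed modes and harmonic functions arising from a finite-dimensional space of conservation laws. We also characterize the $D_k$ through which every globally Lipschitz continuous-time system can be synchronized. If the $D_k$ generate the full matrix algebra, the condition is that none of $\operatorname{tr}K$, $\det K$ and $\operatorname{tr}K^{-1}$ vanishes identically, where $K=\sum_kX_k\otimes D_k$ and the $X_k$ are matrix variables. In particular, synchronization can be possible when the master stability function is nowhere negative.

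**Index Terms:** synchronization, multilayer networks, inverse eigenvalue problems.

## I. Introduction

A basic question about systems that interact through several networks is what the networks can achieve together. Let network $k$ have coupling matrix $G_k$ and act on the states through a matrix $D_k$. The $D_k$ are dictated by what can be measured and actuated, while the $G_k$ can often be designed. For which dynamics and which $D_k$ do synchronizing networks exist?

For one network, the linear problem splits along the eigenvalues of $G_1$ and is decided by the master stability function [2], [3]. Sorrentino [4] extended this reduction to commuting networks. Wu [1], which is our starting point, treated simultaneously triangularizable directed networks. For such networks, systems $\dot x=Ax$ can synchronize only if the set

$$\mathcal S=\Big\{\lambda\in\mathbb C^r: A-\sum_k\lambda_kD_k\text{ is Hurwitz}\Big\}$$

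is nonempty. For noncommuting networks there are coupled variational equations [5] and sufficient Lyapunov conditions [1], [6]. Tuna [7] studied the complementary problem of designing the feedback for a single network.

Our question is also an inverse eigenvalue problem, related to decentralized fixed modes [8], generic eigenvalue completion [9] and stable sparse matrix spaces [10]. The closest algebraic work concerns matrix variables of large size. It covers irreducibility of determinants [11], distinctness of eigenvalues [12], constant sums or products of eigenvalues [13], and the prescription of a single eigenvalue [14].

The present paper adds the following.

1. For arbitrary $A$ and $D_k$, we give a necessary and sufficient condition for placing all eigenvalues of $I\otimes A-\sum_kX_k\otimes D_k$ in a given open set (Theorem II.1). This settles the linear synchronization problem.
2. We characterize, by a rank condition and finitely many trace conditions, the $D_k$ that can synchronize all globally Lipschitz continuous-time systems (Theorem III.1).
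3. We show that $\mathcal S\ne\emptyset$ is far from necessary. Two networks, each coupling one state component, synchronize a generic linear system of any dimension $m\ge3$. Yet for $m\ge4$ the set $\mathcal S$ is empty on an open set of such systems (Theorem III.3).

As in the general state equation of [1], the $G_k$ have zero row sums but no sign restriction. Consequences for positive weights are given in Section III-D. Our results are existence theorems, and we obtain no bound on the number of systems needed.

The algebra is developed in Section II. Sections III and IV apply it in continuous and discrete time.

## II. Mathematical preliminaries

Let $e$ be the all-ones vector, $e_k$ the $k$-th unit vector and $E_k=e_ke_k^T$. A *tuple* is a list $X=(X_1,\dots,X_r)$ of complex matrices of equal shape. It has *size* $N$ if they are $N\times N$. A square tuple is *irreducible* if the nonempty words in its members span all matrices of that size. *Generic* means in a nonempty Zariski open set.

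Fix complex $m\times m$ matrices $A,D_1,\dots,D_r$ and put

$$M(X)=I\otimes A-\sum_kX_k\otimes D_k. \tag{1}$$

A *fixed mode* is a number that is an eigenvalue of $M(X)$ for every $X$ of every size.

We use the following known results.

- **(R1)** Over an algebraically closed field, a tuple is similar to a block triangular tuple whose diagonal blocks are irreducible or are $1\times1$ and zero. The irreducible blocks, called its *factors*, are unique up to similarity and ordering. The nonempty words in a direct sum of pairwise nonsimilar irreducible tuples span all block diagonal matrices. These are the Burnside, Jordan–Hölder and density theorems.
- **(R2)** The irreducible tuples of size $d$ form a principal $PGL_d$-bundle over the variety of their similarity classes [16]. By Tsen's theorem, its pullback to a complex algebraic curve has a rational section.
- **(R3)** Matrices of size $N$ with independent indeterminate entries lie in a division subalgebra of the $N\times N$ matrices over the field of rational functions in those entries (Amitsur; see [17, §3.2]).
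- **(R4)** If $S$ is irreducible over an algebraically closed field of characteristic zero, then $\det(I-\sum_kX_k\otimes S_k)$ is an irreducible polynomial in the entries of $X$ for all large sizes [11, Theorem 3.4].
- **(R5)** A finitely generated semiprime algebra of Gelfand–Kirillov dimension one is a finite module over its center [18].
- **(R6)** Let $Z$ be a finite set meeting every component of a compact Riemann surface, and let $\psi_z$, $z\in Z$, be formal Laurent differentials. Suppose $\sum_z\operatorname{Res}_z(g\psi_z)=0$ for all meromorphic $g$ with poles only in $Z$. Then the $\psi_z$ are the expansions of a meromorphic differential with poles only in $Z$. This is a form of Serre duality [15, Ch. II].

### A. A Riemann surface that carries the eigenvalues

Put $T_k(s)=(A-sI)^{-1}D_k$. For $X$ of size $N$ and $s\notin\operatorname{spec}A$,

$$\det(sI-M(X))=\det(sI-A)^N\det\Big(I-\sum_kX_k\otimes T_k(s)\Big). \tag{2}$$

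The last determinant depends only on the factors of $T(s)$, so we first parametrize these.

**Lemma II.1.** There exist a compact Riemann surface $\Gamma$ (possibly disconnected or empty), a finite set $\Xi\subset\Gamma$ meeting every component, a tuple $S$ of meromorphic matrices on each component, and a finite set $\Delta\supset\operatorname{spec}A$, with the following properties. Write $\Gamma^\circ=\Gamma\setminus\Xi$.

1. The tuples $S(\gamma)$, $\gamma\in\Gamma^\circ$, are finite, irreducible and pairwise nonsimilar.
2. For $s\notin\Delta$, every factor of $T(s)$ is similar to one of them.
3. For $\gamma\in\Gamma^\circ$, the set $\sigma(\gamma)$ of $s\notin\operatorname{spec}A$ for which $S(\gamma)$ is a factor of $T(s)$ is finite, nonempty and continuous in $\gamma$.

*Proof:* Apply (R1) over the algebraic closure of $\mathbb C(s)$. The triangular form and its factors $T^j$ are defined on a compact Riemann surface $\Sigma$ with a branched covering $s:\Sigma\to\mathbb P^1$. Except over finitely many exceptional values of $s$, among which we include $\infty$ and $\operatorname{spec}A$, the $T^j(\zeta)$ are the factors of $T(s(\zeta))$.

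Let $\pi_j(\zeta)$ be the similarity class of $T^j(\zeta)$. As $s\to\infty$ we have $T(s)\to0$, so the trace of each nonempty word in $T^j$ tends to zero. An irreducible tuple has such a word with nonzero trace. Hence $\pi_j$ is nonconstant.

Let $\Gamma$ be the smooth compact model of the union of the image curves, and let $S$ be a section given by (R2). Each $\pi_j$ extends to a branched covering of a component of $\Gamma$. Choose $\Xi$ so that 1) holds. Include in it the points $\pi_j(\zeta)$ with $s(\zeta)$ exceptional, and all points representing factors of $T(s)$ at exceptional values where $T(s)$ is defined. Then $\sigma(\gamma)=\bigcup_js(\pi_j^{-1}(\gamma))$ on $\Gamma^\circ$, which gives 3). For 2), let $\Delta$ consist of the finite values that are exceptional or lie in some $s(\pi_j^{-1}(\Xi))$. $\square$

Any choice with these properties may be used below. For a tuple $X$, square or not, put $\hat X=\sum_kX_k\otimes S_k$. For square $X$ put

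$$p_X=\det(I-\hat X),\qquad R_X=(I-\hat X)^{-1}.$$

These are meromorphic on $\Gamma$, the latter provided $p_X$ vanishes identically on no component. For example, if $r=1$ and $\Gamma\neq\emptyset$, we can take $S(\gamma)=1/\gamma$. The zeros of $p_X$ are then the nonzero eigenvalues of $X_1$, and $\gamma$ is the argument of the master stability function.

The next lemma adapts the regularity arguments of [19] and [11, Lemma 3.1].

**Lemma II.2.** Let $B_0,\dots,B_r$ be square matrices meromorphic at $t=0$, with $\det B_0\not\equiv0$. There is an integer $\kappa$ such that

$$\operatorname{ord}_{t=0}\det\Big(I\otimes B_0-\sum_kX_k\otimes B_k\Big)\ge\kappa N$$

for all $X$ of size $N$. For large $N$, equality holds generically.

*Proof:* Let $o(N)$ be the least order, which is the generic one. Direct sums show that $o$ is subadditive, and $o(N)/N$ is bounded below. So $o(N)/N$ converges to its infimum, and it suffices to show that it is an integer.

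Let $\mathcal D$ be the division algebra in (R3). Elementary row and column operations over the division ring $\mathcal D((t))$ diagonalize the matrix and preserve its determinant up to sign. Each diagonal entry has the form $t^j(U+O(t))$ with $U$ invertible, and so contributes $jN$ to the order. $\square$

Let $\kappa_y$ be this integer for $p_X$ at $y\in\Xi$. Call $X$ of size $N$ *regular* if $\operatorname{ord}_yp_X=\kappa_yN$ for all $y\in\Xi$. Block triangular tuples with regular diagonal blocks are regular.

For regular $X$, let $Z_X$ be the divisor of zeros of $p_X$ in $\Gamma^\circ$. It has $N\delta_c$ points on the component $c$, where $\delta_c=-\sum_{y\in\Xi\cap c}\kappa_y$. Put $\delta=\sum_c\delta_c$. Thus $X\mapsto Z_X$ is an algebraic map into the smooth projective variety

$$\mathrm{Div}_N=\prod_c\mathrm{Sym}^{N\delta_c}(c),$$

which has dimension $N\delta$.

If $X$ is regular and $Y$ has the same size, the poles of $p_Y/p_X$ are bounded by $Z_X$. The same is therefore true of the logarithmic derivative in a direction $W$,

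$$\partial_Wp_X/p_X=-\operatorname{tr}(R_X\hat W).$$

The tangent space of $\mathrm{Div}_N$ at $Z_X$ is the space of principal parts with poles bounded by $Z_X$. Up to sign, the differential of $X\mapsto Z_X$ sends $W$ to the principal part of $\operatorname{tr}(R_X\hat W)$. By Weierstrass preparation, this remains valid at multiple zeros.

We will use a standard device of free analysis [20]. Let $X$ be block bidiagonal, with diagonal blocks $X^i$ and blocks $Y^i$ in positions $(i,i+1)$. Take the direction whose only nonzero block is $W$, in position $(j,i)$ with $i\le j$. The trace above becomes

$$g_{ijW}=\operatorname{tr}\big(R_{X^i}\hat Y^iR_{X^{i+1}}\cdots\hat Y^{j-1}R_{X^j}\hat W\big). \tag{3}$$

Call a regular tuple *simple* if the points of $Z_X$ are distinct and each has nonzero differential as a function of $X$.

**Lemma II.3.** Each $\delta_c$ is positive. For large $N$, a generic $X$ of size $N$ is simple, $Z_X$ avoids any prescribed finite set, and

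$$\operatorname{spec}M(X)=\{\text{fixed modes}\}\cup\bigcup_{z\in Z_X}\sigma(z). \tag{4}$$

*Proof:* Suppose $\delta_c=0$. Then the ratios $p_Y/p_X$ above are constant on $c$. Since $p_0=1$, every $p_Y$ of large size is constant on $c$. By (3) with $X^i=0$, so is the trace of every word in $S$. This contradicts (R1) and Lemma II.1.

Consider the hypersurface $p_X(\gamma)=0$, where $\gamma\in c\cap\Gamma^\circ$. Since $p_0=1$, it has no component of the form $\gamma=\text{const}$. It is reduced by (R4), applied over the algebraic closure of the function field of $c$. Generic smoothness of its projection to $X$ shows that the zeros are generically distinct. None of them is locally constant. Hence generically each has nonzero differential and avoids the prescribed set.

If $s\in\Delta$ is not a fixed mode, Lemma II.2 applied to $(s+t)I-M(X)$ has $\kappa=0$. So $s$ is generically not an eigenvalue. Now (4) follows from (2) and Lemma II.1. $\square$

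### B. Conservation laws

**Definition II.1.** A meromorphic differential $\omega$ on $\Gamma$ is a *conservation law* if

$$\sum_{z}\operatorname{Res}_z\big(\operatorname{tr}(R_X\hat W)\,\omega\big)=0 \tag{5}$$

for all $W$ and all regular $X$ such that $Z_X$ avoids the poles of $\omega$. The sum is over the distinct points of $Z_X$. The space of conservation laws is denoted by $\mathcal C$.

Let $\Phi$ be a primitive of $\omega$ near $Z_X$. By the argument principle, the left side of (5) is the derivative of $\sum_{z\in Z_X}\Phi(z)$, counted with multiplicity, in the direction $W$. So (5) says that this sum is locally constant. A constant trace or determinant of $M(X)$ gives the simplest examples. The general notion is modeled on Abel's theorem for singular curves [15].

Fix a simple tuple $X'$ of size $N'$, and write $Z'=Z_{X'}$ and $R'=R_{X'}$. In a local coordinate $t$ at $z\in Z'$,

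$$R'=\theta_z\eta_z^T/t+O(1).$$

The linear form $\alpha_z(Y)=\eta_z^T\hat Y(z)\theta_z$ is the differential of the zero $z$, so it is nonzero.

Let $\mathcal A$ be the unital algebra of matrix functions generated by all $R'\hat Y$ with $Y$ of size $N'$. It has the following interpolation property.

**(D)** At finitely many distinct points of $\Gamma^\circ\setminus Z'$, the elements of $\mathcal A$ take arbitrary prescribed values. The same holds for the unital algebra generated by all $\hat YR'$.

Indeed, the algebra of values at these points is finite-dimensional and contains $R'=I+R'\hat X'=I+\hat X'R'$. It therefore contains $R'^{-1}$ and every $\hat Y$, and (R1) applies.

Let $\mathcal T=\{\operatorname{tr}a:a\in\mathcal A\}$, and let $\mathcal O$ be the ring of meromorphic functions with poles only in $Z'$. By (3), $\mathcal T\subset\mathcal O$.

**Lemma II.4.** Consider the linear functionals on the space of all principal parts at $Z'$ that annihilate $\mathcal T$. They form a finite-dimensional space. Each has the form $g\mapsto\sum_{z\in Z'}\operatorname{Res}_z(g\omega)$ for a conservation law $\omega$ that is holomorphic at $Z'$.

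*Proof:* We first show that $\mathcal T$ contains an ideal of finite codimension in $\mathcal O$.

By (D), $\mathcal A$ is infinite-dimensional. It is also semiprime, because its evaluation maps onto matrix algebras separate its elements. The entries of words of length at most $\ell$ have poles bounded by $\ell$ times a fixed divisor. These words thus span a space of dimension $O(\ell)$, and (R5) applies.

By (D), central elements of $\mathcal A$ are scalar functions. Taking traces shows that they lie in $\mathcal O$, and that $\mathcal T$ is a finite module over the center. If $\alpha_z(Y)\ne0$, then $\operatorname{tr}\big((R'\hat Y)^j\big)$ has a pole of order $j$ at $z$, for every $j$. So some central element has a pole at $z$. A generic linear combination $u$ of such elements has a pole at every point of $Z'$.

Now $\mathcal O$ is a finite $\mathbb C[u]$-module, and $\mathcal T$ is a submodule. For generic $u_0$, the quotient $\mathcal O/(u-u_0)\mathcal O$ is the space of functions on the fiber $u^{-1}(u_0)$. By (D), $\mathcal T$ maps onto this space. Hence $u-u_0$ acts surjectively on $\mathcal O/\mathcal T$, which must be a torsion module. Thus $P(u)\mathcal O\subset\mathcal T$ for a nonzero polynomial $P$.

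A functional on principal parts is the residue pairing with formal holomorphic differentials $\varphi=(\varphi_z)_{z\in Z'}$. If it annihilates $\mathcal T$, then (R6) applies to $P(u)\varphi$. So $\varphi$ is the expansion of a meromorphic differential $\omega$ whose poles are bounded by the zeros of $P(u)$. Such differentials form a finite-dimensional space.

It remains to prove (5). Let $X=X'^{\oplus q}+Y$ with $Y$ small. Integrating by parts on small circles around $Z'$ gives

$$\begin{aligned}\sum_{z\in Z_X}\Phi(z)-q\sum_{z\in Z'}\Phi(z)&=-\frac1{2\pi i}\oint\log\frac{p_X}{p_{X'}^q}\;\omega\\&=\sum_{j\ge1}\frac1{2\pi ij}\oint\operatorname{tr}\Big(\big((I_q\otimes R')\hat Y\big)^j\Big)\,\omega .\end{aligned}$$

Each trace lies in $\mathcal T$, so the sum is zero. The tuples of size $qN'$ allowed in Definition II.1 form a connected Zariski open set, and (5) holds on all of it by analytic continuation. For $X$ of any other size, apply this to $X^{\oplus N'}$ and $W^{\oplus N'}$. $\square$

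### C. The conservation laws are the only local constraints

**Lemma II.5.** The space $\mathcal C$ is finite-dimensional. For all large $N$, the map $X\mapsto Z_X$ has generic rank $N\delta-\dim\mathcal C$.

*Proof:* Take $N'$ large, and let $\mathcal C'$ be the finite-dimensional space of laws from Lemma II.4. Choose a simple $X''$ of size $N'+1$ whose divisor $Z''$ avoids $Z'$ and the poles of $\mathcal C'$. Put $R''=R_{X''}$, and define $\theta_z,\eta_z,\alpha_z$ for $z\in Z''$ as before.

Let $X$ be block bidiagonal, with $X^i=X'$ for $-a<i\le0$ and $X^i=X''$ for $1\le i\le b$. It is regular, with $Z_X=aZ'+bZ''$. Every large $N$ is the size of such a tuple with both $a$ and $b$ large. For $i\le0<j$, the function $g_{ijW}$ has poles of order at most $1-i$ on $Z'$ and at most $j$ on $Z''$.

We claim that there is an $\ell$ such that, for large $a,b$ and generic blocks $Y^i$, the following hold.

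- **(i)** For each $i\le0$, the vectors of coefficients of $t^{i-1}$ on $Z'$ of the $g_{ijW}$ with $1\le j\le\ell$ span $\mathbb C^{Z'}$.
- **(ii)** For each $j\ge1$, the vectors of coefficients of $t^{-j}$ on $Z''$ of the $g_{ijW}$ with $-\ell<i\le0$ span $\mathbb C^{Z''}$.
- **(iii)** Modulo locally constant functions, the span of the $g_{ijW}$ with $j\le0$ contains every element of $\mathcal T$ whose poles have order at most $\ell$.

For (i), define row vectors at each $z\in Z'$ by

$$v_1(z)=\eta_z^T\hat Y^0(z)R''(z),\qquad v_{j+1}(z)=v_j(z)\hat Y^j(z)R''(z).$$

The coefficient in (i) is

$$\Big(\prod_{k=i}^{-1}\alpha_z(Y^k)\Big)\,v_j(z)\hat W(z)\theta_z .$$

The product is generically nonzero, and spanning is a Zariski open condition. So it suffices to find one finite sequence $Y^0,Y^1,\dots$ for which the vectors $(v_j(z)\hat W(z)\theta_z)_{z\in Z'}$ span $\mathbb C^{Z'}$.

An irreducible tuple has no common left or right null vector. Hence generic choices keep all $v_j(z)$ nonzero, and some $W$ makes all $\hat W(z)\theta_z$ nonzero. Suppose a nonzero vector $(\mu_z)$ annihilates the vectors obtained up to step $j$. By (D) for $X''$, there is a word $w$ in matrices $\hat YR''$ such that

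$$\sum_z\mu_zv_j(z)w(z)\hat W(z)\theta_z\ne0.$$

Append its letters to the sequence, perturbing them slightly to keep the row vectors nonzero. This enlarges the span, so finitely many such steps prove (i). The mirror argument, with the column vectors $R'\hat Y^i\cdots R'\hat Y^0\theta_z$ at $z\in Z''$, proves (ii). These two arguments fix $\ell$.

The functions in (iii) form a finite-dimensional space. Modulo locally constant functions, it lies in the span of the traces of nonempty words of some bounded length. Choose words whose traces form a basis of that span, and concatenate them along the blocks $Y^i$ with $i<0$. By (3), the $g_{ijW}$ of that bounded length then have the same span. This rank condition is Zariski open, and the claim is proved.

Now let $\varphi$ be a functional on the tangent space at $Z_X$ that annihilates the image of the differential. By (iii), its restriction to principal parts of order at most $\ell$ on $Z'$ annihilates all those that come from $\mathcal T$. This restriction therefore extends to a functional as in Lemma II.4, given by some $\omega\in\mathcal C'$. By (5), the residue pairing with $\omega$ on $Z_X$ also annihilates the image. After subtracting it, we may assume that $\varphi$ vanishes on principal parts of order at most $\ell$ on $Z'$.

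By (ii) and induction on $j$, $\varphi$ vanishes on all principal parts on $Z''$. By (i) and induction on $1-i$, it then vanishes on all principal parts on $Z'$. So the corank at $X$, and hence the generic corank, is at most $\dim\mathcal C'$.

Conversely, let $\mathcal C_1\supset\mathcal C'$ be a finite-dimensional space of laws. A nonzero member has a uniformly bounded number of zeros on some component. For large $N$ and generic $X$, it therefore cannot vanish on all of $Z_X$. By (5), the generic corank is at least $\dim\mathcal C_1$. Hence $\mathcal C=\mathcal C'$, and the corank is $\dim\mathcal C$. $\square$

### D. Placing all the eigenvalues

**Definition II.2.** A *conserved function* is a real function $h$ satisfying $dh=\operatorname{Re}\omega$ for some $\omega\in\mathcal C$, defined on $\Gamma$ away from the poles of $\omega$. Its *value* is

$$\operatorname{val}(h)=\frac1N\sum_{z\in Z_X}h(z),$$

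where $X$ is regular of size $N$ and $Z_X$ avoids these poles.

The value does not depend on $X$, by connectedness, or on $N$, by taking direct sums. The conserved functions are harmonic and form a finite-dimensional real vector space.

**Definition II.3.** For an open set $\Omega\subset\mathbb C$, let $\Gamma_\Omega$ be the open set $\{\gamma\in\Gamma^\circ:\sigma(\gamma)\subset\Omega\}$. An *obstruction* for $\Omega$ is a conserved function $h\not\equiv0$ such that $\operatorname{val}(h)\le0$ and $h\ge0$ wherever it is defined on $\Gamma_\Omega$.

**Theorem II.1.** For any $A,D_1,\dots,D_r$ and any open $\Omega\subset\mathbb C$, the following are equivalent.

- (a) Some tuple $X$ satisfies $\operatorname{spec}M(X)\subset\Omega$.
- (b) Such tuples exist in every sufficiently large size.
- (c) All fixed modes lie in $\Omega$, and there is no obstruction for $\Omega$.

*Proof:* Clearly (b) implies (a). Assume (a). Then the fixed modes lie in $\Omega$. After taking a direct sum of copies of $X$ and perturbing it, we may apply Lemma II.3, which gives $Z_X\subset\Gamma_\Omega$. An obstruction would vanish at every point of $Z_X$ and have a local minimum there. Since $Z_X$ meets every component, the minimum principle would make it identically zero. This proves (c).

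Assume (c). If $\Gamma$ is empty, (b) follows from (4). Otherwise $\Gamma_\Omega$ meets every component: if it missed one, the function equal to $-1$ on that component and $0$ elsewhere would be an obstruction.

Let $\Gamma^*$ be $\Gamma^\circ$ with the finitely many poles of $\mathcal C$ removed. For a simple $X$ with $Z_X\subset\Gamma^*$, list the points of $Z_X$. In the manifold of lists of distinct points of $\Gamma^*$, take the component containing this list. Let $\mathcal B_X$ be its universal cover, with base point $o$. Define a holomorphic map to the dual of $\mathcal C$ by

$$J:\mathcal B_X\to\mathcal C^*,\qquad J(\beta)(\omega)=\sum_i\int_o^\beta z_i^*\omega ,$$

where $z_i$ is the $i$-th point of the list. Call $\beta$ *stable* if all its points lie in $\Gamma_\Omega$. Stable points exist.

Fix such a tuple $X^1$ of large size $N_1$. No nonzero law vanishes at all the points of a list, so $J$ is a submersion on $\mathcal B_{X^1}$.

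*Step 1: zero lies in the convex hull of the image of the stable points.* Otherwise, by separation, some nonzero $\omega\in\mathcal C$ satisfies $\operatorname{Re}J(\beta)(\omega)\ge0$ for all stable $\beta$. One point of a list can be sent around any loop in $\Gamma^*$, repeatedly and in either direction. So all periods of $\omega$ are imaginary, and $\operatorname{Re}\omega=dh$ for a conserved function $h$. The inequality reads

$$\sum_ih(z_i)\ge N_1\operatorname{val}(h)$$

for every stable list. It follows that $h$ is bounded below on $\Gamma_\Omega$. Add a constant on each component to make the infimum of $h$ over its part of $\Gamma_\Omega$ zero. The inequality is unchanged, and taking the infimum gives $\operatorname{val}(h)\le0$. Thus $h$ is an obstruction, contrary to (c).

The image of the stable points is open, so the convex combination can be perturbed to have rational weights. Hence there are stable points, $k$ in number counting repetitions, whose images sum to zero. Put $\mathcal B=\mathcal B_{X^1}^k$, and extend $J$ to products by summation. Then $J$ vanishes at the base point $\beta_0$ of $\mathcal B$ and at a stable point $\beta_1$. Choose local sections $\rho_0,\rho_1$ of $J$ near $0$ with $\rho_i(0)=\beta_i$, such that $\rho_1$ takes stable values.

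*Step 2: a stable point can be reached while keeping $J=0$.* Write $N=qkN_1+N_2$ with $N_1\le N_2<(k+1)N_1$. For each of the finitely many values of $N_2$, fix a simple tuple $X^2$ of that size with $Z_{X^2}\subset\Gamma^*$, and a path $\beta'(\tau)$ in $\mathcal B_{X^2}$ from the base point to a stable point. Fix also a path $\beta(\tau)$ in $\mathcal B$ from $\beta_0$ to $\beta_1$.

Let $\Lambda$ be the component of $\{J=0\}\subset\mathcal B^q\times\mathcal B_{X^2}$ that contains the base point. It is a complex manifold of dimension $N\delta-\dim\mathcal C$.

Move the first $q$ coordinates along $\beta(\tau)$, one after another. While one moves, put $y=-J(\beta(\tau))/(q-1)$. Hold the coordinates that are still waiting at $\rho_0(y)$, and those that have already moved at $\rho_1(y)$. Finally, move the last coordinate along $\beta'(\tau)$, holding the others at $\rho_1(-J(\beta'(\tau))/q)$. For large $q$, all arguments lie in the domains of the sections. We obtain a path in $\Lambda$ that ends at a stable point.

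*Step 3: every point of $\Lambda$ is a limit of attainable divisors.* Let $V\subset\mathrm{Div}_N$ be the closure of the set of $Z_X$ with $X$ generic as in Lemma II.3. This set is constructible, so its Euclidean and Zariski closures agree.

For $X$ near $(X^1)^{\oplus qk}\oplus X^2$, the points of $Z_X$ can be listed to give a point near the base point of $\mathcal B^q\times\mathcal B_{X^2}$. By the conservation laws, this point lies in $\Lambda$. Near a generic such $X$, the listing is holomorphic, and it has rank $\dim\Lambda$ by Lemma II.5. So the natural holomorphic map $\Lambda\to\mathrm{Div}_N$ sends a nonempty open set into $V$. By the identity theorem, it sends all of $\Lambda$ into $V$.

By Step 2, $V$ contains a divisor supported in the open set $\Gamma_\Omega$. So some generic $X$ has $Z_X\subset\Gamma_\Omega$, and (4) gives (b). $\square$

## III. Continuous-time systems

From now on $A$ and $D_k$ are real, unless stated otherwise. Consider $n\ge2$ systems with states $x_i\in\mathbb R^m$:

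$$\dot x=F(x,t)-\sum_{k=1}^r(G_k\otimes D_k)x,\qquad F(x,t)=\big(f(x_i,t)\big)_{i=1}^n. \tag{6}$$

A *network* is a constant real $n\times n$ matrix $G_k$ with zero row sums. The systems *synchronize* if $x_i-x_j\to0$ for all $i,j$, from every initial state.

Let the columns of $Q$ be an orthonormal basis of $e^\perp$. Put $y=(Q^T\otimes I)x$ and $X_k=Q^TG_kQ$. Since $G_ke=0$,

$$\dot y=(Q^T\otimes I)F(x,t)-K(X)y,\qquad K(X)=\sum_kX_k\otimes D_k. \tag{7}$$

Synchronization means $y\to0$.

Every real tuple of size $n-1$ arises in this way, from $G_k=QX_kQ^T$. A complex tuple $X$ of size $N$ gives a real tuple similar to $X\oplus\bar X$. It therefore gives networks on $2N+1$ nodes, and this passage only adds the complex conjugates to the spectra of $K(X)$ and $M(X)$.

### A. Lipschitz systems under strong coupling

Here $f$ is continuous and globally Lipschitz in the state, uniformly in $t$. Let $D^1,D^2,\dots$ be all the diagonal blocks, including zero ones, of the tuple $D$ in the form (R1) over $\mathbb C$. Consider three conditions.

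- **(C1)** $K(X)$ is nonsingular for some tuple $X$.
- **(C2)** For some $\lambda\in\mathbb C^r$, all the numbers $\tau_i=\sum_k\lambda_k\operatorname{tr}D^i_k$ have positive real part.

Fix any such $\lambda$. Sort the tuples $D^i/\tau_i$ into similarity classes $c$, with representatives $B^c$. Put

$$K_c(X)=\sum_kX_k\otimes B^c_k,\qquad\Omega_c=\{\gamma:\operatorname{Re}(\tau_i\gamma)>0\text{ for all }i\in c\}.$$

Each $\Omega_c$ is an open sector containing $1$.

- **(C3)** For each integer $j\ne0$, there is an $X$ with $K(X)$ nonsingular such that, for all $c$,
$$\operatorname{tr}\big(K_c(X)^j\big)\in\operatorname{conv}\{\gamma^j:\gamma\in\Omega_c\}.$$

The tuple in (C3) may depend on $j$. Only finitely many $j$ matter, because the convex hull is $\mathbb C$ once $|j|$ times the angle of $\Omega_c$ exceeds $\pi$.

**Theorem III.1.** The following are equivalent.

- (a) For every Lipschitz $f$, some networks synchronize (6).
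- (b) For every sufficiently large odd $n$, there are networks $G_k$ and a constant $\xi_0$ such that the networks $\xi G_k$ synchronize every $f$ with Lipschitz constant $L$ whenever $\xi>\xi_0L$.
- (c) Conditions (C1), (C2) and (C3) hold.

*Proof:* Clearly (b) implies (a). Applying (a) to $f=0$ gives an $X$ such that $K(X)$ has its spectrum in the open right half-plane. This gives (C1), and (C2) with $\lambda_k=\operatorname{tr}X_k$. For any $\lambda$ as in (C2), the eigenvalues of $K_c(X)$ lie in $\Omega_c$. The convex hull in (C3) is a convex cone, so (C3) follows.

Assume (c). We apply Theorem II.1 with $A=0$ and with $-D_k$ in place of $D_k$, so that $M=K$ and $T(s)=D/s$. Let $\Omega$ be the open right half-plane.

For $\Gamma$ take one sphere for each class, with $S(\gamma)=B^c/\gamma$, and let $\Xi$ consist of the points $0$ and $\infty$. The identity $\sum_k\lambda_k\operatorname{tr}S_k(\gamma)=1/\gamma$ shows that these tuples are pairwise nonsimilar. On the sphere $c$ we have $\sigma(\gamma)=\{\tau_i\gamma:i\in c\}$ and $\Gamma_\Omega=\Omega_c$. By (C1), there is no fixed mode, and $X$ is regular exactly when $K(X)$ is nonsingular. In that case $Z_X$ consists of the eigenvalues of the $K_c(X)$.

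Scaling $X$ scales $Z_X$, so $\mathcal C$ is invariant under simultaneous scaling of the spheres. Since $\mathcal C$ is finite-dimensional, laws have poles only at $0$ and $\infty$, and their homogeneous parts are again laws. An obstruction thus has the form

$$h=\operatorname{Re}\sum_{j\ne0}a_{cj}\gamma^j+b_c\log|\gamma|+d_c$$

on the sphere $c$, with finitely many terms. For each $j\ne0$, the function $\sum_ca_{cj}\operatorname{tr}(K_c(X)^j)$ is constant in each size and homogeneous of degree $j$. It is therefore zero.

Suppose some $a_{cj}$ with $j>0$ is nonzero, and take the largest such $j$. Letting $\gamma\to\infty$ along rays gives $\operatorname{Re}(a_{cj}\gamma^j)\ge0$ on $\Omega_c$ for every $c$. The inequality is strict when $a_{cj}\ne0$. By (C3), $\operatorname{Re}\sum_ca_{cj}\operatorname{tr}(K_c(X)^j)>0$ for some $X$, a contradiction. Letting $\gamma\to0$ excludes negative $j$ in the same way.

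Now $h\ge0$ on the sectors forces $b_c=0$ and $d_c\ge0$, and $\operatorname{val}(h)\le0$ forces $h\equiv0$. So there is no obstruction.

Theorem II.1 gives, for every large odd $n$, networks such that $K=K(X)$ has its spectrum in $\Omega$. Choose $P\succ0$ with $PK+K^TP=I$. Let $\bar x$ be the state in which each $x_i$ is replaced by the average of the $x_j$. Then $\|x-\bar x\|=\|y\|$ and $(Q^T\otimes I)F(\bar x,t)=0$. The first term in (7) therefore has norm at most $L\|y\|$. For the networks $\xi G_k$,

$$\frac{d}{dt}\,y^TPy\le(2L\|P\|-\xi)\|y\|^2 .$$

This proves (b) with $\xi_0=2\|P\|$. $\square$

**Corollary III.1.** Suppose $D$ is irreducible over $\mathbb C$. The statements of Theorem III.1 hold if and only if each of

$$\operatorname{tr}K(X),\qquad\det K(X),\qquad\operatorname{tr}\big(K(X)^{-1}\big)$$

is nonzero for some tuple $X$.

*Proof:* There is one class, and its sector is a half-plane. Thus (C3) is void for $|j|\ge2$. For $j=\pm1$, a nonzero trace can be rotated into the required half-plane by scaling $X$. Condition (C2) says that $\operatorname{tr}K$ is not identically zero. $\square$

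For example, let $C_k$ be the matrix of $v\mapsto e_k\times v$ in dimension three, and put

$$D_k=(I+C_3)C_k,\qquad k=1,2,3.$$

Every linear combination of the $D_k$ is singular. So simultaneously triangularizable networks cannot synchronize even $f=0$.

For complex $v\ne0$, the vectors $D_kv$ span a plane, and independent vectors give different planes. Hence $D$ is irreducible. Also $\operatorname{tr}D_3=-2$. Let $X_k$ be $i$ times the $k$-th Pauli matrix. Then $K_0=\sum_kX_k\otimes C_k$ satisfies $K_0^2+K_0=2I$. It follows that $K(X)$ is nonsingular and that

$$\operatorname{tr}\big(K(X)^{-1}\big)=\operatorname{tr}\big((I+C_3)^{-1}\big)=2.$$

So one set of three networks synchronizes *every* Lipschitz system through these $D_k$, once the coupling is strong enough.

The third condition of the corollary cannot be dropped. The irreducible tuple $(e_1e_1^T,e_1e_2^T,e_2e_3^T,e_3e_1^T)$ satisfies the first two. But when $K(X)^{-1}$ is partitioned by state component, its diagonal blocks vanish.

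### B. Coupled linear systems

**Theorem III.2.** Let $f(x,t)=Ax+b$, and let $\Omega$ be the open left half-plane. Synchronizing networks exist if and only if all fixed modes lie in $\Omega$ and there is no obstruction for $\Omega$. In that case they exist for every sufficiently large odd $n$.

*Proof:* Equation (7) becomes $\dot y=M(X)y$. Apply Theorem II.1. $\square$

An obstruction need not come from a trace. Consider the third-order scalar systems

$$w_i'''=w_i'-\sum_j(G_1)_{ij}w_j''-\sum_j(G_2)_{ij}w_j .$$

The characteristic polynomial of $M(X)$ is $\chi(s)=\det\big((s^3-s)I+s^2X_1+X_2\big)$. There are no fixed modes, and $\Gamma$ is the $s$-sphere. Since $\chi(1)=\chi(-1)$, the function $h=\log|(1-s)/(1+s)|$ is conserved with value zero. It is positive on the left half-plane, so no networks of any size synchronize these systems.

### C. The case $D_k=E_k$

In this case, singled out in [1], each network couples a single state component.

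**Theorem III.3.** Let $r=2$, $D_1=E_1$, $D_2=E_2$ and $f(x,t)=Ax$.

1. For each $m\ge3$ there is an $n$ such that, for generic $A$, networks on $n$ nodes can achieve synchronization at an arbitrarily high exponential rate.
2. For each $m\ge4$ there is a nonempty open set of real $A$ with $\mathcal S=\emptyset$. No simultaneously triangularizable networks synchronize these systems.

*Proof:* We first allow $A$ to be complex. Let $H(s)$ be the leading $2\times2$ block of $(sI-A)^{-1}$, and put $u=H_{11}$, $v=H_{22}$ and $w=H_{12}H_{21}$. With $P_0=\det(sI-A)$,

$$u=P_1/P_0,\quad v=P_2/P_0,\quad\det H=P_3/P_0,\quad w=U/P_0^2 .$$

Here $P_0,P_1,P_2,P_3$ are monic of degrees $m,m-1,m-1,m-2$, and $U=P_1P_2-P_0P_3$ has degree at most $2m-4$.

Conversely, all such data with $P_0$ having simple roots come from some $A$. To see this, factor $U=U_1U_2$ with degrees at most $m-2$, and put

$$H=\frac1{P_0}\begin{pmatrix}P_1&U_1\\U_2&P_2\end{pmatrix}.$$

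The residues have rank at most one. So $H=C(sI-A)^{-1}B$ with $A$ diagonal and $CB=I_2$. A change of basis makes $B=C^T=(e_1,e_2)$.

We claim that the following Zariski open conditions hold for generic $A$.

- (α) The $P_i$ have no common root, and $(P_0:P_1:P_2:P_3)$ embeds the sphere in $\mathbb P^3$.
- (β) $U$ has $2m-4$ simple roots, none shared with $P_0$, and $u$ takes distinct nonzero values at them.

It suffices to realize each separately. A generic four-dimensional space of polynomials of degree at most $m$ embeds the sphere. It has a monic basis $q_m,\dots,q_{m-3}$, indexed by degree, in which $q_m$ has simple roots. Take $P_0=q_m$, $P_1=q_{m-1}$, $P_3=q_{m-2}$ and $P_2=q_{m-1}+\kappa q_{m-2}+q_{m-3}$. Choosing $\kappa$ to cancel the coefficient of $s^{2m-3}$ in $U$ realizes (α).

For (β), fix coprime $P_0,P_1$, with $P_0$ having simple roots, and take a generic $U$ of degree $2m-4$. Solve $P_1P_2-P_0P_3=U$ with $\deg P_2<m$. The coefficient of $s^{m-1}$ in $P_2$ is

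$$\sum_{P_0(a)=0}\frac{U(a)}{P_1(a)P_0'(a)},$$

which is generically nonzero because $2m-4\ge m-1$. Rescaling $U$ makes $P_2$ and $P_3$ monic. This proves the claim.

Assume (α) and (β). We may take $\Gamma$ to be the $s$-sphere, with the $2\times2$ matrices $S_k=-HE_k$. There are no fixed modes, since

$$\det(sI-A+\lambda_1E_1+\lambda_2E_2)=P_0+\lambda_1P_1+\lambda_2P_2+\lambda_1\lambda_2P_3. \tag{8}$$

So $\delta=m$, and generically $Z_X$ is the whole spectrum.

The traces of words in $S$, together with the constants, span

$$\mathbb C[u]+\mathbb C[v]+w\,\mathbb C[u,v,w].$$

By (α), $\mathbb C[u,v,w]$ is the ring of all rational functions on the sphere with poles only in $\operatorname{spec}A$. By (β), and because $u\sim1/s$ at infinity, $\mathbb C[u]$ maps onto the quotient of this ring by $w$. Hence linear combinations of the traces realize every principal part at $\operatorname{spec}A$.

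Let $\omega$ be a conservation law. Replace $A$ by a generic $A-\lambda_1E_1-\lambda_2E_2$. This preserves the family of matrices $M(X)$ and conditions (α) and (β), and it moves $\operatorname{spec}A$ off the poles of $\omega$. By continuity, (5) holds, with the sum over the eigenvalues, whenever these avoid the poles. Formula (3) with $X^i=0$ now shows that $\omega$ annihilates every principal part at $\operatorname{spec}A$. Thus $\omega=0$.

By Lemma II.5, the map from $X$ to the characteristic polynomial of $M(X)$ has generic rank $Nm$ for some $N$. This is a Zariski open condition on $A$, so the same $N$ works for generic real $A$. The image of the map is then dense among the monic polynomials of degree $Nm$. This proves 1) with $n=2N+1$.

For $m\ge4$, the construction for (α) shows that $1,P_0,\dots,P_3$ are generically independent. Fix a real $A_0$ with this property. There is a $\rho$ such that, for all $A$ near $A_0$ and all $\lambda$, the polynomial (8) has a root of modulus less than $\rho$. Otherwise there would be such polynomials, with $A\to A_0$, whose roots all tend to infinity. Divided by their constant terms, they would converge to $1$, contradicting independence at $A_0$. Hence $\mathcal S=\emptyset$ for all the matrices $A+\rho I$.

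Finally, if the $G_k$ are simultaneously triangularizable, so are the $X_k$. The spectrum of $M(X)$ is then a union of spectra of matrices $A-\sum_k\lambda_kD_k$, and synchronization requires $\mathcal S\ne\emptyset$. $\square$

### D. Positive weights

Let $c_k>0$. For large $\kappa$, the matrix

$$G_k'=G_k+\kappa c_k(I-ee^T/n)$$

is the Laplacian of a complete directed graph with positive weights. The corresponding tuple has members $X_k+\kappa c_kI$. This has two consequences.

First, if $\sum_kc_kD_k=0$ for some positive $c_k$, then Theorems III.1 and III.2 hold unchanged for Laplacians with positive weights.

Second, if the $G_k$ synchronize the linear system $A$, then the $G_k'$ synchronize $A+\kappa\sum_kc_kD_k$. This shift only translates $\mathcal S$. By Theorem III.3, there are therefore linear systems with $\mathcal S=\emptyset$ that two positively weighted networks synchronize.

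## IV. Discrete-time systems

We use the discrete-time model of [1], without input:

$$x(p+1)=\Big(I-\sum_kG_k\otimes D_k\Big)F(x(p),p). \tag{9}$$

**Theorem IV.1.** Let $f(x,p)=Ax+b$, and let $\Omega$ be the open unit disc. Define fixed modes and obstructions using $A,D_1A,\dots,D_rA$. Networks that synchronize (9) exist if and only if all fixed modes lie in $\Omega$ and there is no obstruction for $\Omega$. In that case they exist for every sufficiently large odd $n$. If $m\ge3$, $r=2$ and $D_k=E_k$, they exist for generic $A$.

*Proof:* The reduction that led to (7) gives

$$y(p+1)=\Big(I\otimes A-\sum_kX_k\otimes D_kA\Big)y(p),$$

so the first two assertions follow from Theorem II.1.

For the last, take $A$ and $N$ for which the map in the proof of Theorem III.3 has generic rank $Nm$. This rank persists when $E_k$ is replaced by $E_kA_\epsilon$, where $A_\epsilon=I+\epsilon A$ and $\epsilon\ne0$ is small. After this replacement,

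$$I+\epsilon M(X)=I\otimes A_\epsilon-\sum_k\epsilon X_k\otimes E_kA_\epsilon .$$

So the discrete-time characteristic polynomial map has full generic rank for $A_\epsilon$, and hence for a generic matrix. Its image is dense and therefore contains a polynomial with all roots in $\Omega$. $\square$

## V. Conclusions

When the number of systems and the signed edge weights are free, the existence of synchronizing networks has an exact description. For linear systems, the eigenvalues obey a finite-dimensional space of conservation laws. They can all be made stable unless a fixed mode or a single conserved harmonic function prevents it. For the class of all globally Lipschitz continuous-time systems, this criterion reduces to a rank condition and finitely many trace conditions. In both settings, noncommuting networks achieve strictly more than simultaneously triangularizable ones.

Two questions are left open: how many systems are needed, and what the exact criterion is for general $D_k$ when the weights must be nonnegative.

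## References

[1] C. W. Wu, "Synchronization in dynamical systems coupled via multiple directed networks," arXiv:2011.07206.

[2] C. W. Wu and L. O. Chua, "Application of Kronecker products to the analysis of systems with uniform linear coupling," *IEEE Trans. Circuits Syst. I*, vol. 42, 1995.

[3] L. M. Pecora and T. L. Carroll, "Master stability functions for synchronized coupled systems," *Phys. Rev. Lett.*, vol. 80, 1998.

[4] F. Sorrentino, "Synchronization of hypernetworks of coupled dynamical systems," arXiv:1105.4674.

[5] C. I. del Genio, J. Gómez-Gardeñes, I. Bonamassa and S. Boccaletti, "Synchronization in networks with multiple interaction layers," arXiv:1611.05406.

[6] X. Liu, "Synchronization and control for multi-weighted and directed complex networks," arXiv:2103.15230.

[7] S. E. Tuna, "Conditions for synchronizability in arrays of coupled linear systems," arXiv:0811.3530.

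[8] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Automat. Control*, vol. 18, 1973.

[9] J. W. Helton, J. Rosenthal and X. Wang, "Matrix extensions and eigenvalue completions, the generic case," *Trans. Amer. Math. Soc.*, vol. 349, 1997.

[10] M.-A. Belabbas, "Sparse stable matrices," arXiv:1304.3478.

[11] J. W. Helton, I. Klep and J. Volčič, "Geometry of free loci and factorization of noncommutative polynomials," *Adv. Math.*, vol. 331, 2018; arXiv:1708.05378.

[12] M. Brešar and J. Volčič, "Matrix evaluations of noncommutative rational functions and Waring problems," arXiv:2401.11564.

[13] I. Klep and J. Volčič, "Commutators in free skew fields," arXiv:2611.13357.

[14] "Eigenvalues of noncommutative rational functions," arXiv:2612.35832.

[15] J.-P. Serre, *Algebraic Groups and Class Fields*. Springer, 1988.

[16] C. Procesi, "Finite dimensional representations of algebras," *Israel J. Math.*, vol. 19, 1974. See also M. Artin, "On Azumaya algebras and finite dimensional representations of rings," *J. Algebra*, vol. 11, 1969.

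[17] L. H. Rowen, *Polynomial Identities in Ring Theory*. Academic Press, 1980.

[18] L. W. Small, J. T. Stafford and R. B. Warfield, "Affine algebras of Gelfand–Kirillov dimension one are PI," *Math. Proc. Cambridge Philos. Soc.*, vol. 97, 1985.

[19] G. Ivanyos, Y. Qiao and K. V. Subrahmanyam, "Non-commutative Edmonds' problem and matrix semi-invariants," *Comput. Complexity*, vol. 26, 2017.

[20] D. S. Kaliuzhnyi-Verbovetskyi and V. Vinnikov, *Foundations of Free Noncommutative Function Theory*. American Mathematical Society, 2014.
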